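# Can Any Rule Be the Implicit Bias of SGD? A Fourth-Root Law for Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dauber, Feder, Koren and Livni showed that, on convex losses, Stochastic Gradient Descent (SGD) may choose among minimizers in ways that broad classes of regularizers cannot describe. We ask the inverse question: which rules for choosing a minimizer can SGD follow? We first show that it can follow all of them. Every map from the first half of the sample to a $k$-dimensional ball of constant radius is computed by SGD, up to the length of one step, on some convex Lipschitz loss in dimension $O(k)$. The whole ball has zero loss, and so does the output. We then determine how much room this requires. For sample size $T\ge(d/m)^2$ and $m$ above an absolute constant, the largest ball of codimension $m$ in $\mathbb R^d$ on which SGD can follow every rule has radius
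$$\Theta\Big(\big(\tfrac md\log\tfrac{ed}{m}\big)^{1/4}\Big).$$
The construction also rules out distribution-dependent strongly convex regularizers in $\mathbb R^6$, which answers a question of Dauber et al.

## 1 Introduction

When many models fit the data, the training algorithm decides which one is returned. The study of implicit bias seeks to describe that decision, usually by a regularizer that the returned model minimizes. Dauber et al. (2020) tested this approach in Stochastic Convex Optimization (SCO). They found convex problems on which SGD has no such description, even with a strongly convex regularizer tailored to the distribution.

In their distribution-dependent example, the choice made by SGD is still a simple one. Each example moves a pair of coordinates by one step, and the output is essentially a record of the sample. One might therefore hope that convexity forces some structure on the choice, and that regularizers are merely the wrong language for it.

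We examine this hope by reversing the question. We start with an arbitrary rule, which may be a learning algorithm, the maximizer of a penalty, or a random table. We then look for a convex loss on which SGD follows the rule. Is there always such a loss? If so, over how large a set of solutions can the rule range, and how many additional parameters are needed?

### 1.1 Contributions

**Every rule is an implicit bias.** We call a set *programmable* if every rule with values in it is followed by SGD on some convex Lipschitz loss. We show that, at the standard step size, there are programmable balls of constant radius that span half of the dimensions. The dimension does not depend on the sample size, the number of possible examples, or the complexity of the rule. The construction uses no projections and no adversarial choice of subgradients. One loss serves a wide range of step sizes.

**A sharp limit.** Convexity does restrict SGD, and we identify the restriction up to absolute constants. The largest programmable ball of codimension $m$ has radius of order $((m/d)\log(ed/m))^{1/4}$, including the logarithm. A constant radius therefore requires a constant fraction of the dimensions to be spare. With only a constant number of spare dimensions, the radius is of order $((\log d)/d)^{1/4}$.

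**Constant dimension.** Dauber et al. exclude distribution-dependent strongly convex regularizers in dimension proportional to the sample size. They ask what happens in low dimension, and give a partial answer using non-convex losses. We exclude these regularizers with convex losses in dimension six, on a problem where SGD always attains zero training and population loss.

### 1.2 Related work

Further limits of regularization were shown by Amir et al. (2021) for full-batch gradient descent, and by Kale et al. (2021) for losses that are convex only in expectation. Bassily et al. (2020) showed that nearby runs on non-smooth convex losses can separate by order $\eta\sqrt T$, in dimension $\min\{T,\eta^{-2}\}$. Ahn et al. (2022) and Dahl et al. (2026) study the distance between independent runs. These works bound how far apart two outputs can be. Our question concerns the whole map from samples to outputs.

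The closest techniques come from generalization lower bounds. Schliserman et al. (2024) and Livni (2024) store the sample in the iterate and use it to direct later steps. Livni gives a general reduction that implements a sample-dependent choice among the subgradients of a given function. He also obtains a displacement of order $\eta\sqrt T$ in dimension of order $T^{1/3}$. We borrow the idea of storing the sample, and that of interpolating a convex function through prescribed gradients (see also Taylor et al., 2017). What is new is that we reach arbitrary targets in a dimension independent of $T$, and prove a matching converse.

For non-convex models, Abbe and Sandon (2020) and Abbe et al. (2021) show that SGD on suitable neural networks emulates efficient learning algorithms. Our losses are convex, but their descriptions can be exponentially long. We make no claim of computational efficiency.

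## 2 Preliminaries

### 2.1 The Setup: Stochastic Convex Optimization

Let $\mathcal W$ be the Euclidean unit ball of $\mathbb R^d$, and let $Z$ be a finite set of examples. A *loss* is a function $f:\mathbb R^d\times Z\to\mathbb R$ that is convex and $1$-Lipschitz in its first argument. The empirical loss on $S=(z_1,\dots,z_T)$ is $F_S(w)=\frac1T\sum_t f(w;z_t)$. A continuous regularizer $r$ on $\mathcal W$ is *$\lambda$-strongly convex* if $r-\lambda\|\cdot\|^2$ is convex.

Logarithms are natural. The symbols $c,C$ denote positive absolute constants, and $\lesssim,\gtrsim,\asymp$ hide such constants.

### 2.2 Stochastic Gradient Descent

We study the same algorithm as Dauber et al.:
$$w_1=0,\qquad w_{t+1}=\Pi_{\mathcal W}(w_t-\eta g_t),\quad g_t\in\partial f(w_t;z_t),\qquad w_S=\frac1T\sum_{t=1}^Tw_t .$$
The standard step size is $\eta=1/\sqrt T$. Our results hold for every choice of the subgradients.

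## 3 Programmable Sets

Put $n=\lfloor T/2\rfloor$. A *rule* is any map $A:Z^n\to\mathbb R^d$.

**Definition 1.** A set $B\subseteq\mathcal W$ is *$T$-programmable* if, for every finite $Z$ and every rule $A:Z^n\to B$, there is a loss on which SGD with $\eta=1/\sqrt T$ satisfies
$$\|w_S-A(z_1,\dots,z_n)\|\le\eta\qquad\text{for all }S\in Z^T .$$

The rule reads a prefix because the final examples have almost no influence on $w_S$. Since the definition covers all sequences, it includes two passes over a sample of size $n$. In that case the rule reads the entire sample.

A *disc* of codimension $m$ is a Euclidean ball in an affine subspace of dimension $k=d-m$. We write
$$\varphi(d,m)=\Big(\frac md\log\frac{ed}m\Big)^{1/4}.$$

## 4 Results

### 4.1 Every Rule Is an Implicit Bias

**Theorem 1.** *There are absolute constants $c,m_0>0$ with the following property. Let $d>m\ge m_0$ and $T\ge\max\{6,(d/m)^2\}$. There is a disc $B\subseteq\mathcal W$ of codimension $m$ and radius at least $c\,\varphi(d,m)$ such that every rule $A:Z^n\to B$ admits a non-negative loss $f$ satisfying, for all $\eta\in[T^{-2},T^{-1/2}]$ and all $S\in Z^T$:*

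1. *$\|w_S-\eta\sqrt T\,A(z_1,\dots,z_n)\|\le\eta$;*
2. *every $f(\cdot;z)$ vanishes at $w_S$ and on the whole disc $\eta\sqrt T\,B$;*
3. *every $f(\cdot;z)$ is differentiable at $w_1,\dots,w_T$, and no projection takes place.*

*In particular, $B$ is $T$-programmable.*

Taking $m=\max\{k,m_0\}$ gives a $k$-dimensional programmable disc of constant radius in dimension $O(k)$, for every $T\ge6$. By the second item, the values of the loss do not distinguish between points of the disc. The rule is purely a way of breaking ties.

### 4.2 The Limit Imposed by Convexity

**Theorem 2.** *Let $d>m\ge1$ and $T\ge(d/m)^2$. Every $T$-programmable disc of codimension $m$ has radius at most $C\varphi(d,m)$.*

The proof uses only a rule that depends on $z_1$. It allows projections, and does not assume that the disc consists of minimizers. Together, the two theorems determine the optimal radius in the range of Theorem 1. We do not determine it for $m<m_0$ or for smaller $T$.

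Non-smoothness is essential in Theorem 1. If the losses are $(2/\eta)$-smooth, gradient steps are non-expansive (Hardt et al., 2016). Changing $z_1$ then moves $w_S$ by at most $2\eta$, so such losses can only program sets of diameter at most $4\eta$.

### 4.3 Implicit Bias in Constant Dimension

**Theorem 3.** *For every $T\ge6$ there is a non-negative loss on $\mathbb R^6$, with $Z=\{\pm1\}$, such that the following holds under the uniform distribution on $Z$. For every $\eta\in[T^{-2},T^{-1/2}]$ and every $\lambda$-strongly convex $r$, with probability at least $1/2$ there is $w^\star\in\mathcal W$ with*
$$F_S(w^\star)=F_S(w_S)=0,\qquad r(w^\star)\le r(w_S)-\frac{\lambda\eta^2T}{1300}.$$
*If $r$ may also depend on the unordered sample, the same holds with probability at least $1/4$.*

## 5 Constructions

This section describes the arguments informally, with lengths measured in units of the step size. Complete proofs are in the appendices.

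### 5.1 Programming SGD

**Two registers and a clock.** The iterate consists of a position $y\in\mathbb R^k$, two registers and a clock coordinate. After a sequence $p$ of examples, one register holds a unit vector $u_p$, the *code* of $p$, and the other is empty. On the next example $z$, we want SGD to erase $u_p$ and write $u_{pz}$ in the other register. In the same step it should advance the clock and move $y$ by a prescribed *velocity* $v_p$.

This specifies all the gradients, and we take the loss to be a maximum of linear functions with these gradients. At the state belonging to $q$, the correct function exceeds the one belonging to $p$ as long as
$$\langle v_q-v_p,y_q\rangle<\tfrac12\|u_p-u_q\|^2 .$$
If $v_p=v_q$, any positive distance between the codes suffices. Remembering the sample therefore takes no room. Only different velocities need well-separated codes.

**The fourth root.** In $m$ dimensions there are $e^{\Theta(m)}$ well-separated codes. A set of that many random directions in $\mathbb R^k$ contains, for each target direction, one with correlation $\alpha\approx\sqrt{m/k}$, provided $m\gtrsim\log k$. At speed $s$ we can thus travel a distance $R\approx s\alpha T$. The displayed condition requires $sR\lesssim1$. Hence $R\approx\sqrt{\alpha T}$, which is $(m/k)^{1/4}$ in the original units.

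**The logarithm.** Most velocities are nearly orthogonal to the current position, and their codes could be much closer together. We exploit this by placing the codes on a Cantor set with about $\log(ed/m)$ levels, in the spirit of Assouad (1983). For each target we descend into a part of the Cantor set where all nearby velocities are nearly orthogonal to that target. This allows $\exp(\Theta(m\log(ed/m)))$ velocities.

### 5.2 Compressing a Trajectory

For Theorem 2, consider runs that differ only in their first example. A decoder who knows the loss keeps a guess $\hat y$ of the current position. When a step is about to move the position substantially away from $\hat y$, we reveal the other $m$ coordinates coarsely. Convexity lets the decoder turn this message into a definite improvement of the guess, as in the Perceptron mistake bound.

For a disc of radius $\rho$ in the original units, $O(\rho^{-4})$ messages suffice, each of $O(m\log(e/\rho))$ bits. Locating a point of the disc takes $\Omega(k)$ bits, and the bound follows.

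## A Technical Background

Both lemmas in this appendix use classical arguments. We prove them in the form we need.

### A.1 Random Directions

Part (a) below is the usual estimate for the inradius of a random polytope (cf. Gluskin, 1988). Part (b) is a Bessel inequality for nearly orthogonal vectors.

**Lemma 1.** *There is an absolute constant $C_1$ with the following property. Suppose that $\ell=\log N\ge C_1\log(2k)$, and put $\alpha=\frac1{16}\sqrt{\ell/(k+\ell)}$. There are vectors $a_{ij}$, $i,j\in[N]$, in the unit ball of $\mathbb R^k$ such that for every unit vector $\theta$:*

*(a) $\max_j\langle a_{ij},\theta\rangle\ge\alpha$ for every $i$;*

*(b) the sum of $\langle a_{ij},\theta\rangle^2$ over the pairs with $|\langle a_{ij},\theta\rangle|>6\sqrt\alpha$ is at most $2$.*

*Proof.* Let $\gamma_{ij}$ be independent standard Gaussian vectors. Put $D=4\sqrt{k+\ell}$ and $a_{ij}=\gamma_{ij}/D$. For two distinct members $\gamma,\gamma'$ of the family,
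$$\Pr\big(\|\gamma\|>\sqrt k+3\sqrt\ell\big)\le N^{-9/2},\qquad \Pr\big(|\langle\gamma,\gamma'\rangle|>4\sqrt\ell\,\|\gamma'\|\big)\le2N^{-8}.$$
Except with probability $N^{-5/2}+2N^{-4}$, all the $a_{ij}$ therefore have norm at most $1$, and their pairwise inner products are at most $16\alpha$ in absolute value.

Take an $\alpha$-net of the sphere of size at most $(3/\alpha)^k\le(48\sqrt{k+1})^k$. For a fixed unit vector $\theta$,
$$\Pr(\langle a_{ij},\theta\rangle\ge2\alpha)=\Pr\big(\mathcal N(0,1)\ge\sqrt\ell/2\big)\ge cN^{-1/4}.$$
The probability that some $i$ and some net point admit no such $j$ is at most $N(48\sqrt{k+1})^ke^{-cN^{3/4}}$. For large $C_1$, the failure probabilities sum to less than $1$. Fix an outcome with no failure. Approximation by the net gives (a).

For (b), enumerate the relevant vectors as $a_l$. Put $c_l=\langle a_l,\theta\rangle$ and $V=\sum c_l^2$. Then $\sum|c_l|\le V/(6\sqrt\alpha)$, so
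$$V^2\le\Big\|\sum c_la_l\Big\|^2\le V+16\alpha\Big(\sum|c_l|\Big)^2\le V+\frac{V^2}2 .$$
Thus $V\le2$. ∎

### A.2 Covering a Convex Body by a Symmetric Subset

**Lemma 2.** *Every convex body $Q\subset\mathbb R^m$ contains a translate $x_0+Q_0$ of a convex body $Q_0=-Q_0$ such that, for each $\zeta\in(0,1]$, at most $(16/\zeta)^m$ translates of $\frac\zeta2Q_0$ cover $Q$.*

*Proof.* We use the averaging argument of Stein (1956). By Fubini's theorem,
$$\int_Q\operatorname{vol}\big(Q\cap(2x-Q)\big)\,dx=2^{-m}\operatorname{vol}(Q)^2 .$$
So for some $x_0$, the body $Q_0=(Q-x_0)\cap(x_0-Q)$ has volume at least $2^{-m}\operatorname{vol}Q$.

Take a maximal family of disjoint translates of $\frac\zeta4Q_0$ centered in $Q$. They lie in $2Q-x_0$, so there are at most $(16/\zeta)^m$ of them. By maximality, the translates of $\frac\zeta2Q_0$ with the same centers cover $Q$. ∎

## B Proofs I: Programming SGD

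### B.1 Proof of Theorem 1

A *history* is a word $p$ over $Z$ of length $|p|\le T$. Suppose that each non-empty history is assigned a velocity $v_p\in\mathbb R^k$ and a unit vector $u_p\in\mathbb R^h$. Set $v_\emptyset=y_\emptyset=0$, and define
$$y_{pz}=y_p+v_p,\qquad \bar y_S=\frac1T\sum_{t=0}^{T-1}y_{z_1\cdots z_t},\qquad\beta=\sqrt{\frac3{4T}},\qquad\tau=\frac{\beta(T-1)}2 .$$

**Lemma 3 (Steering).** *Let $T\ge6$. Assume that for all non-empty histories $p,q$:*

*(S1) $\|v_p\|\le1$, $\|y_p\|\le\sqrt T$, $|\langle v_p,y_q\rangle|\le\frac1{16}$ and $\langle u_p,u_q\rangle>\frac34$;*

*(S2) if $v_p\ne v_q$, then $\langle v_q-v_p,y_q\rangle<\frac12\|u_p-u_q\|^2$.*

*Then there is a non-negative loss on $\mathbb R^k\times\mathbb R^{2h}\times\mathbb R$ such that, for all $\eta\in[T^{-2},T^{-1/2}]$ and all $S$:*

1. *$w_S=\frac\eta2(\bar y_S,\bar x_S,\tau)$ for some $\bar x_S$ with $\|\bar x_S\|\le1$;*
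2. *every $f(\cdot;z)$ vanishes at $w_S$, and at every point $\frac\eta2(y,0,\tau)$ with $\max_p|\langle v_p,y\rangle|\le\frac1{16}$;*
3. *every $f(\cdot;z)$ is differentiable at $w_1,\dots,w_T$, and no projection takes place.*

We prove the lemma in Appendix B.2. Here we construct velocities and codes that satisfy its assumptions.

**Parameters.** Let
$$X=\frac{ed}m,\qquad h=\Big\lfloor\frac{m-1}2\Big\rfloor,\qquad L=2^{h-1},\qquad J=\Big\lceil\frac{\log X}{80}\Big\rceil,\qquad N=L^J .$$
If $m$ is even, one coordinate is left unused. We have $\log N\asymp m\log X$ and $\log(2d)\le(1+\log m)\log X$. For a sufficiently large $m_0$, it follows that Lemma 1 applies and that $L\ge10^8$.

Since $m\le m\log X\le d$, we have $k+\log N\asymp d$. The parameter $\alpha$ of Lemma 1 therefore satisfies
$$\alpha^2\asymp\frac{\log X}X\asymp\varphi(d,m)^4 .$$
In particular $X^{-1}\lesssim\alpha^2\lesssim X^{-1/2}$. Also $100^{2J}\le10^4X^{1/8}$ and $T\gtrsim X^2$. Hence
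$$\sqrt\alpha\lesssim100^{-2J},\qquad\frac1{\alpha^2T}\lesssim100^{-2J},\qquad\alpha^3T\gtrsim1 .\tag{1}$$

**Codes.** By a volume argument, the unit ball of $\mathbb R^{h-1}$ contains a set $\Gamma$ of $L$ points at pairwise distances at least $1/2$. For a word $\sigma\in\Gamma^{2J}$, put
$$\xi(\sigma)=\sum_{i=1}^{2J}10^{-i}\sigma_i,\qquad\text{so that }\|\xi(\sigma)\|\le\tfrac19 .$$
If the longest common prefix of $\sigma$ and $\sigma'$ has length $j<2J$, then
$$\|\xi(\sigma)-\xi(\sigma')\|\ge10^{-j-1}\big(\tfrac12-\tfrac29\big)\ge\frac{10^{-j}}{40}.\tag{2}$$
Fix one more point $\xi_0$ of norm $1/4$. Its distance from every $\xi(\sigma)$ exceeds $1/40$.

We lift these points to the unit sphere of $\mathbb R^h$ by $U(\xi)=(\xi,\sqrt{1-\|\xi\|^2})$. The lift does not decrease distances, and the lifted points have pairwise inner products at least $7/8$.

**Directions.** Index the vectors of Lemma 1 as $a_\sigma$, $\sigma\in\Gamma^{2J}$. The first $J$ letters give the first index and the last $J$ letters give the second.

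**Claim 1.** *For each unit vector $\theta$ there is $\pi(\theta)\in\Gamma^J$ with the following property. If $\sigma'\in\Gamma^{2J}$ begins with $\pi(\theta)$, and $\sigma$ shares a prefix of length $j\in\{0,\dots,2J\}$ with $\sigma'$, then $|\langle a_\sigma,\theta\rangle|\lesssim100^{-j}$.*

*Proof.* Give a word $\sigma$ mass $\langle a_\sigma,\theta\rangle^2$ if $|\langle a_\sigma,\theta\rangle|>6\sqrt\alpha$, and mass zero otherwise. The total mass is at most $2$. Choose the letters of $\pi(\theta)$ one at a time, each time minimizing the total mass of the words that extend the chosen prefix. After $i$ letters, this mass is at most $2L^{-i}$.

Take $i=\min\{j,J\}\ge j/2$. Then
$$|\langle a_\sigma,\theta\rangle|\le\max\{6\sqrt\alpha,\sqrt2\,L^{-i/2}\}\lesssim100^{-j},$$
by (1) and $L\ge10^8$. ∎

**The disc and the velocities.** Let $\nu>0$ be a small absolute constant, and set
$$s=\sqrt{\frac\nu{\alpha T}},\qquad R=\frac{s\alpha T}{32},\qquad B=\frac1{2\sqrt T}\big\{(y,0,\tau):\|y\|\le R\big\}.$$
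Then $B\subseteq\mathcal W$, and its radius is $\sqrt{\nu\alpha}/64\asymp\varphi(d,m)$.

Fix a rule $A:Z^n\to B$. Call a history $p$ *idle* if $1\le|p|<n$. For these histories put $v_p=0$ and $u_p=U(\xi_0)$.

For $|p|\ge n$, write the value of $A$ on the first $n$ letters of $p$ as $(y^\circ,0,\tau)/(2\sqrt T)$. Put
$$\mu=\frac{2T\,y^\circ}{(T-n)(T-n-1)} .$$
Then
$$\|\mu\|\le\frac{16R}T=\frac{s\alpha}2,\qquad\frac1T\sum_{t=0}^{T-1}(t-n)_+\,\mu=y^\circ.\tag{3}$$
Let $\theta$ be the direction of $\mu$, or a fixed unit vector if $\mu=0$. We define the velocities by induction on $|p|$. Let $e_p=(|p|-n)\mu-y_p$. Among the words that begin with $\pi(\theta)$, choose $\sigma_p$ to maximize $\langle a_\sigma,e_p\rangle$. Set
$$v_p=s\,a_{\sigma_p},\qquad u_p=U(\xi(\sigma_p)).$$

We have $e_p=0$ when $|p|=n$, and $e_{pz}=e_p+\mu-v_p$. Lemma 1(a) and (3) give
$$\|e_{pz}\|^2\le\|e_p\|^2-s\alpha\|e_p\|+4s^2 .$$
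The norm of the error thus cannot grow when it is at least $4s/\alpha$, and it changes by at most $2s$ in a step. Consequently
$$\|e_p\|\le\frac{6s}\alpha=6\sqrt{\frac\nu{\alpha^3T}}\le1,\tag{4}$$
where the last inequality holds for small $\nu$ by (1). In particular $\|v_p\|\le s\le1$ and $\|y_p\|\le\frac12\sqrt{\nu\alpha T}+1\le\sqrt T$.

**Checking (S1) and (S2).** Suppose that $|p|,|q|\ge n$, and let $j$ be the length of the longest common prefix of $\sigma_p$ and $\sigma_q$. Use the vectors $\mu,\theta$ that belong to $q$. Claim 1 together with (1), (3) and (4) gives
$$|\langle v_p,y_q\rangle|\le sT\|\mu\|\,|\langle a_{\sigma_p},\theta\rangle|+s\|e_q\|\le\frac\nu2|\langle a_{\sigma_p},\theta\rangle|+\frac{6\nu}{\alpha^2T}\le C\nu\,100^{-j}.$$
The constant $C$ does not depend on $\nu$, so we may require $C\nu<1/6400$. Idle histories have zero velocity and zero position. This completes the verification of (S1).

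The same bound holds for $|\langle v_q,y_q\rangle|$. If $v_p\ne v_q$, then $j<2J$, and (2) yields
$$\langle v_q-v_p,y_q\rangle<\frac{100^{-j}}{3200}\le\tfrac12\|u_p-u_q\|^2 .$$
If exactly one of $p,q$ is idle, these inequalities hold with $j=0$. If both are idle, their velocities agree. Hence (S2) holds.

**Conclusion.** Apply Lemma 3. By (3) and (4), $\|\bar y_S-y^\circ\|\le1$. So $w_S$ is within $\eta$ of
$$\tfrac\eta2(y^\circ,0,\tau)=\eta\sqrt T\,A(z_1,\dots,z_n).$$
For $\|y\|\le R$ we have $|\langle v_p,y\rangle|\le sR=\nu/32\le1/16$. The losses therefore vanish on $\eta\sqrt T\,B$. The remaining assertions are part of the lemma. ∎

### B.2 Proof of Lemma 3

There are finitely many conditions on the codes, and they are all strict. We may therefore perturb the codes on the sphere to make them distinct. The inequality in (S2) then holds for all $p\ne q$.

View $\mathbb R^{2h}$ as two copies of $\mathbb R^h$, the even register and the odd register. For non-empty $p$, let $x_p$ contain $u_p$ in the register given by the parity of $|p|$, and zero in the other. Let $x_\emptyset=0$. Define
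$$\omega_p=(y_p,x_p,\beta|p|),\qquad g_{p,z}=\omega_p-\omega_{pz}=(-v_p,\;x_p-x_{pz},\;-\beta).$$
The loss is
$$f(w;z)=\frac12\max\Big\{0,\;\;\frac1{32T^2}+\langle g_{\emptyset,z},w\rangle,\;\;\max_{1\le|p|<T}\langle g_{p,z},w\rangle\Big\}.$$
It is convex and non-negative. It is $1$-Lipschitz because $\|g_{p,z}\|^2\le1+2+\beta^2\le4$.

At a point $w=\frac\eta2\omega$, we compare the terms of the maximum after multiplying them by $2/\eta$. The constant in the term of the empty history then becomes at most $1/16$.

**The trajectory.** We claim that at $\frac\eta2\omega_q$, for $|q|<T$, the term of $q$ is the unique largest one. This is clear for $q=\emptyset$. For non-empty $q$, its value is
$$1-\langle v_q,y_q\rangle-\beta^2|q|\ \ge\ \tfrac{15}{16}-\beta^2|q|\ >\ 0 .$$
The other terms are smaller:

- If $p\ne q$ is non-empty and $|p|$ has the parity of $|q|$, its term is $\langle u_p,u_q\rangle-\langle v_p,y_q\rangle-\beta^2|q|$. This is smaller by $\frac12\|u_p-u_q\|^2-\langle v_q-v_p,y_q\rangle>0$.
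- If $p$ is non-empty and has the other parity, its term is $-\langle u_{pz},u_q\rangle-\langle v_p,y_q\rangle-\beta^2|q|\le\frac1{16}-\beta^2|q|$.
- The term of the empty history is at most $\frac1{16}-\langle x_z,x_q\rangle-\beta^2|q|\le\frac1{16}-\beta^2|q|$.

Thus $f(\cdot;z)$ is differentiable at $\frac\eta2\omega_q$, with gradient $\frac12g_{q,z}$. A gradient step leads to $\frac\eta2\omega_{qz}$. Since $\|\omega_p\|^2\le T+1+\frac34T\le4T$, all these points lie in $\mathcal W$. By induction, $w_{t+1}=\frac\eta2\omega_{z_1\cdots z_t}$. This proves items 1 and 3.

**Zero loss.** At a point with clock value $\tau$, the clock contributes $-\beta\tau\le-5/16$ to the term of every history. At the points $\frac\eta2(y,0,\tau)$ of item 2, the rest of each term is at most $1/16$. The loss therefore vanishes there.

It remains to consider $w_S$. Each register of $\bar x_S$ is $1/T$ times a sum of between $T/2-1$ and $T/2$ codes. For non-empty $p$, it follows that
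$$\langle x_p-x_{pz},\bar x_S\rangle\le\frac12-\frac34\Big(\frac12-\frac1T\Big)\le\frac14 .$$
The term of $p$ is then at most $\frac1{16}+\frac14-\frac5{16}=0$. The term of the empty history is at most $\frac1{16}-\frac5{16}$. Hence $f(w_S;z)=0$. ∎

## C Proofs II: The Limit Imposed by Convexity

This appendix proves Theorem 2.

### C.1 Reduction to a Single Function

Multiply all lengths and function values by $\sqrt T$. The losses remain $1$-Lipschitz. The step size and the tolerance in Definition 1 become $1$, and $\mathcal W$ has radius $\sqrt T$. Let the disc $B$ have center $b$ and radius $\rho\le\sqrt T$ in these units. We must show that $\rho^4/T^2\lesssim\varphi(d,m)^4$.

Put
$$\delta=10^{-5},\qquad E=\delta\rho^2,\qquad\Lambda=T/E\ge10^5 .$$
If $\rho^4<T^{3/2}/\delta$, then $\rho^4/T^2\le m/(\delta d)$ and we are done. We may therefore assume that
$$1\le\frac T\rho\le\frac{T^{3/2}}{\rho^2}\le E\le\delta T.\tag{5}$$

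Let $Z\subset B$ be a finite $1$-net of $B$, and take a loss for the rule $A(z_1,\dots,z_n)=z_1$. Fix $z_0\in Z$. We consider the finitely many *runs* on the samples $(z,z_0,\dots,z_0)$, $z\in Z$. Every point of $B$ is within distance $2$ of the output of some run. Write
$$f=f(\cdot;z_0)-\min_{\mathcal W}f(\cdot;z_0).$$

In a given run, let $n_t=w_t-g_t-w_{t+1}$. This vector is either zero or an outward normal to $\mathcal W$ at $w_{t+1}$. For $t\ge2$ and $u\in\mathcal W$,
$$\|w_{t+1}-u\|^2\le\|w_t-u\|^2-2\big(f(w_t)-f(u)\big)+1-2\langle n_t,w_{t+1}-u\rangle,\tag{6}$$
and the last inner product is non-negative.

First sum (6) with $u$ a minimizer of $f$ on $\mathcal W$. This gives $\sum_{t=2}^Tf(w_t)\le5T/2$. Since $f(w_1)\le f(w_2)+1$,
$$\sum_{t=1}^Tf(w_t)\le6T.\tag{7}$$
Thus $f\le6$ at every output, and $f\le8$ on $B$.

Next sum (6) with $u=b$, which gives $2\sum_{t=2}^T\langle n_t,w_{t+1}-b\rangle\le21T$. The inclusion $B\subseteq\mathcal W$ implies $\|b\|^2+\rho^2\le T$. Hence
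$$\langle n_t,w_{t+1}-b\rangle\ge\|n_t\|\big(\sqrt T-\|b\|\big)\ge\frac{\|n_t\|\rho^2}{2\sqrt T}.$$
By (5), we obtain
$$\sum_{t=2}^T\|n_t\|\le21E.\tag{8}$$

### C.2 Rounds

Let $K=\{w\in\mathcal W:f(w)\le\Lambda\}$. This is a convex body that contains $B$. Call a time $t\le T$ *low* if $w_t\in K$, and *high* otherwise. By (7), each run has at most $6E$ high times.

Put $t_0=2+\lfloor6E\rfloor\le8E\le T$. Every run has a low time in $[2,t_0]$. Let $s_0$ be the last of these, and let $s_0<s_1<\cdots$ be the low times from then on.

A *round* goes from $s_i$ to $s_{i+1}$. It has start $w=w_{s_i}$, displacement $G=w_{s_i}-w_{s_{i+1}}$ and length $l=s_{i+1}-s_i$. Its *slack* is $\epsilon=\|n_{s_i}\|$ if $l=1$, and $\epsilon=l/2$ otherwise.

**Claim 2.** *Every round satisfies $\|G\|^2\le l$ and*
$$\langle G,u-w\rangle\le f(u)-f(w)+\epsilon\qquad\text{for all }u\in K.\tag{9}$$

*Proof.* Sum (6) over the round. At the intermediate times we have $f(w_t)>\Lambda\ge f(u)$, so
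$$2\langle G,u-w\rangle+\|G\|^2\le2\big(f(u)-f(w)\big)+l .$$
This gives (9) for $l\ge2$. Taking the earlier iterate $u=w$ as the comparator, as in Shamir and Zhang (2013), gives $\|G\|^2\le l$.

If $l=1$ and $t=s_i$, then $G=g_t+n_t$. We have $\langle n_t,u-w\rangle\le\langle n_t,w_{t+1}-w\rangle\le\|n_t\|$. Adding the subgradient inequality gives (9). ∎

The same summation, stopped at $t_0$, gives $\|w_{t_0}-w_{s_0}\|^2\le t_0$. Two runs are within distance $2$ of each other at time $2$. By monotonicity of $\partial f$ and non-expansiveness of the projection, their squared distance then grows by at most $4$ per step. Let $\hat w$ be the iterate at time $t_0$ of one fixed run. It follows that in every run
$$\|w_{s_0}-\hat w\|^2\le9t_0\le72E.\tag{10}$$

Write $w=(y,x)$ and $G=(G^y,G^x)$, where $y\in\mathbb R^k$ is the component parallel to the disc and $x\in\mathbb R^m$ is the orthogonal component. Apply Lemma 2 to the projection $Q$ of $K$ onto the $x$-space, with $\zeta=\Lambda^{-2}$. We call the covering translates *cells*. Their number is $N\le(16\Lambda^2)^m$.

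Let $H(\xi)=\max_{x\in Q_0}\langle\xi,x\rangle$. If $x$ and $x'$ lie in one cell, then
$$\langle\xi,x-x'\rangle\le\zeta H(\xi).\tag{11}$$
Put $\kappa=\rho/\Lambda$, and define the *allowance* of a round to be
$$\Delta=\epsilon+\zeta H(G^x)+\kappa\|G^y\| .$$

**Claim 3.** *Summed over the rounds of any one run, $\sum\Delta\le40E$ and $\sum\|G^y\|^2\le23E$.*

*Proof.* A round of length $l\ge2$ contains $l-1\ge l/2$ high times. The lengths of these rounds therefore sum to at most $12E$. Together with (8), this gives $\sum\epsilon\le27E$.

We also have $\sum\|G\|^2\le T$. Telescoping the identity $2\langle G,w-u\rangle=\|w-u\|^2-\|w-G-u\|^2+\|G\|^2$ gives
$$\sum\langle G,w-u\rangle\le\tfrac52T\qquad\text{for every fixed }u\in\mathcal W.\tag{12}$$

Apply (9) at the point of $B$ that maximizes $\langle G,\cdot\rangle$. This gives $\rho\|G^y\|\le\langle G,w-b\rangle+8+\epsilon$. Summing, we get
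$$\sum\|G^y\|\le\frac{11T}\rho.\tag{13}$$
Rounds of length one have $\|G^y\|^2\le\|G^y\|$, and the others have $\|G^y\|^2\le l$. By (5), $\sum\|G^y\|^2\le11E+12E$.

Fix $u_0\in K$ whose $x$-component is the point $x_0$ of Lemma 2. For each round, choose $u\in K$ whose $x$-component maximizes $\langle G^x,\cdot\rangle$ over $x_0+Q_0$. By (9),
$$H(G^x)\le\langle G,u-u_0\rangle+2\sqrt T\,\|G^y\|\le\langle G,w-u_0\rangle+\Lambda+\epsilon+2\sqrt T\,\|G^y\| .$$
Sum this using (12), (13) and $\sqrt T/\rho\le T/\rho^2=\delta\Lambda$. The result is
$$\sum H(G^x)\le\tfrac52T+\Lambda T+27E+22\delta\Lambda T\le2\Lambda T .$$
Altogether, $\sum\Delta\le27E+2E+11E$. ∎

### C.3 The Decoder

Say that a round with start $(y,x)$ is *bad* for a guess $\hat y\in\mathbb R^k$ if
$$\langle G^y,\hat y-y\rangle>\Delta .$$
For a cell $\mathcal C$, consider the rounds of all runs that are bad for $\hat y$ and have $x\in\mathcal C$. Let $P(\hat y,\mathcal C)$ be the convex hull of their components $y$. This is a polytope, possibly empty, that does not depend on any particular run.

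**Claim 4.** *Every point of $P(\hat y,\mathcal C)$ is at distance more than $\kappa$ from $\hat y$.*

*Proof.* Index the relevant rounds by $i$, with starts $w^i=(y_i,x_i)$. Let $\bar w=(\bar y,\bar x)=\sum\pi_iw^i$ be a convex combination. Then $\bar w\in K$ and $\bar x\in\mathcal C$. By (9) and Jensen's inequality,
$$\sum\pi_i\langle G_i,\bar w-w^i\rangle\le\sum\pi_i\epsilon_i .$$
Moving the $x$-components to the right and using (11) gives
$$\sum\pi_i\langle G_i^y,\bar y-y_i\rangle\le\sum\pi_i\big(\epsilon_i+\zeta H(G_i^x)\big).$$
Subtract this from the weighted average of the inequalities that define badness. We obtain
$$\Big\langle\sum\pi_iG_i^y,\ \hat y-\bar y\Big\rangle>\kappa\sum\pi_i\|G_i^y\|\ge\kappa\Big\|\sum\pi_iG_i^y\Big\| .$$
Hence $\|\hat y-\bar y\|>\kappa$. ∎

Now fix a run. Start with the $y$-component of $\hat w$ as the guess, and process the rounds in order. While the current round is bad for $\hat y$, make a *correction*: name a cell $\mathcal C$ that contains the round's $x$, and replace $\hat y$ by its projection onto $P(\hat y,\mathcal C)$. Once the round is not bad, advance to its endpoint.

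Consider the potential $\Phi=\|\hat y-y\|^2$, where $y$ is the current position.

- Initially $\Phi\le72E$, by (10).
- At a correction, $y$ belongs to $P(\hat y,\mathcal C)$. By Claim 4 and the Pythagorean inequality for projections, $\Phi$ decreases by at least $\kappa^2$.
- Advancing through a round that is not bad changes $\Phi$ by $2\langle G^y,\hat y-y\rangle+\|G^y\|^2\le2\Delta+\|G^y\|^2$. By Claim 3, the total increase is at most $103E$.

So $\Phi\le175E\le\rho^2/100$ throughout. The number of corrections is at most $\rho^2/(100\kappa^2)\le M$, where $M=\lfloor\Lambda^2\rfloor$.

### C.4 Counting

The guesses made for a run are determined by the list of named cells. There are at most $(N+1)^M$ such lists. The guesses of each list span an affine subspace of $\mathbb R^k$ of dimension at most $M$.

At every low time from $s_0$ on, the position $y$ is within $\rho/10$ of this subspace. There are at most $t_0+6E\le14E$ other times, and at those times it is within $2\sqrt T$ of the initial guess. The $y$-component of the output is therefore at distance at most
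$$\frac\rho{10}+\frac{28E}{\sqrt T}\le\frac\rho{10}+28\delta\rho$$
from the subspace. Every point of $B$ is within $2\le2\sqrt\delta\,\rho$ of an output. We conclude that a $k$-dimensional ball of radius $\rho$ lies within distance $\rho/8$ of a union of $(N+1)^M$ affine subspaces, each of dimension at most $M$.

The projection of this ball onto one of the subspaces is covered by $17^M$ balls of radius $\rho/8$. So $(17(N+1))^M$ balls of radius $\rho/4$ cover the ball itself. Comparing volumes,
$$4^k\le\big(17(N+1)\big)^M .$$
It follows that $d=k+m\lesssim m\Lambda^2\log\Lambda$. If $\Lambda\le ed/m$, this gives $\Lambda^{-2}\lesssim\frac md\log\frac{ed}m$. If $\Lambda>ed/m$, the same bound is immediate. Finally,
$$\frac{\rho^4}{T^2}=(\delta\Lambda)^{-2}\lesssim\varphi(d,m)^4 .\qquad∎$$

## D Proof of Theorem 3

Apply Lemma 3 with $k=1$ and $h=2$, so that the dimension is $6$. Choose unit vectors $u^{+1},u^{-1}\in\mathbb R^2$ with inner product $7/8$, and let $s=1/\sqrt{20T}$. For a history $p$ with first letter $z$, put $v_p=sz$ and $u_p=u^z$.

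Then $|v_py_q|\le s^2T=1/20$, and (S1) holds. If $v_p\ne v_q$, then
$$(v_q-v_p)\,y_q\le\tfrac1{10}<\tfrac18=\tfrac12\|u_p-u_q\|^2,$$
so (S2) holds as well. The first coordinate of $w_S$ equals
$$z_1\cdot\frac{\eta s}2\cdot\frac{(T-1)(T-2)}{2T}.$$
Since $T\ge6$, its absolute value is at least $\eta sT/8\ge\eta\sqrt T/36$.

Let $w^\star$ minimize $r$ over the compact convex set $\{w\in\mathcal W:f(w;1)=f(w;-1)=0\}$. This set contains every output of SGD. By strong convexity,
$$r(w_S)\ge r(w^\star)+\lambda\|w_S-w^\star\|^2 .$$
Suppose that the product of $z_1$ and the first coordinate of $w^\star$ is non-positive. Then $\|w_S-w^\star\|^2\ge\eta^2T/1296$, and the conclusion follows. When $r$ does not depend on the sample, this event has probability at least $1/2$.

If $r$ depends on the unordered sample, condition on the fraction $\hat p$ of examples equal to $+1$. This fixes $w^\star$, while $z_1=+1$ with conditional probability $\hat p$. The event therefore has probability at least
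$$\mathbb E\min\{\hat p,1-\hat p\}\ge\frac12-\frac1{2\sqrt T}\ge\frac14 .\qquad∎$$
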